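# Integral Resonant Control without the Step Advance: Model-Free Latency Compensation for Linear Negative Imaginary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time integral resonant controller (IRC) stabilizes every minimal linear negative imaginary (NI) plant that satisfies a DC gain bound, but it must act at the instant it measures. We determine what remains of this guarantee under a known latency of $d\ge1$ samples. No linear controller, even a time-varying one, can then damp a single undamped mode uniformly in its frequency. A nonlinear, model-free predictor restores the guarantee when $\gamma pd\le1/32$, where $p$ is the number of channels and $\gamma$ is the normalized IRC gain. In the absence of disturbances, the compensated IRC drives every such plant to rest, whatever its order. Its trajectory stays within $17\sqrt{\gamma pd}$ times the initial energy norm of the delay-free trajectory. It also attains the quadratic cost that the IRC minimizes to within a factor $1+289\gamma pd$. For scalar normalized gains in the same range, no deterministic controller with this latency guarantees a factor below $1+\gamma pd/25$. The predictor has growing memory in general, and is finite-dimensional when a bound on the plant order is known.

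## I. INTRODUCTION

A flexible structure has many lightly damped modes, and their frequencies are seldom known accurately. Collocating force actuators with position sensors makes it possible to damp these modes without identifying them. The plant is then negative imaginary (NI), and closed-loop stability reduces to a condition on DC gains [1]. Integral resonant control (IRC) [2] exploits this fact with a first-order controller.

Shi, Petersen and Vladimirov [3] identified the NI property that survives zero-order hold (ZOH) sampling. Shi, Khodabakhshi, Biswas, Petersen and Moheimani [4] then introduced a discrete-time IRC that stabilizes every minimal linear NI plant satisfying a DC gain bound. These results, like the later hybrid design in [5], use a *step advance*: the input applied at a sampling instant depends on the measurement taken at that same instant. Hardware needs time for conversion, transfer and computation, so it can only approximate such a law.

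The approximation is not harmless. Arbitrarily small delays can destabilize collocated feedback of undamped distributed systems [6], [7]. Delay-induced instability also affects digital vibration absorbers, and the remedy in [8] uses the nominal closed-loop poles. The Smith predictor [9] likewise needs a model, which is what NI design sets out to avoid.

General adaptive methods leave a different gap. Classical predictive schemes assume a bound on the plant order [10], and universal stabilizers [11] do not provide uniform transient bounds. For general unknown linear systems, the worst-case transient cost is exponential in the state dimension [12], [13]. Recent least-squares methods predict marginally stable systems with bounds that are logarithmic or polylogarithmic in the horizon [14], [15]. The dimension-free bound of Marsden and Hazan [14] allows persistent inputs, but it excludes a wedge of eigenvalues, whereas aliased modes can lie anywhere on the unit circle. It also assumes bounded signals, which in a feedback loop must be proved.

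In this article, we show that the step advance can be removed without introducing a model, and we find the order of the resulting loss. The results are as follows.

a) With any latency, a linear controller extracts no energy from an undamped mode on average over its frequency (Theorem 1).

b) One nonlinear $d$-step predictor works for all linear NI plants satisfying the DC gain bound. Its cumulative error is bounded in terms of the initial energy, the disturbance and the input increments. The constants do not depend on the horizon, order, frequencies or damping (Theorem 2).

c) If $\gamma pd\le1/32$, an IRC fed by this predictor drives every such plant to rest and follows the delay-free loop uniformly in time (Theorem 3).

d) In this range of gains, the least worst-case squared deviation from the IRC law, over all deterministic controllers with latency $d$, lies between $pd/25$ and $289pd$ per unit of initial energy (Theorem 4). For linear controllers it is infinite.

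The analysis of the predictor draws on three earlier ideas: telescoping bounds for online ridge regression [16], the shift structure behind fast least-squares filters [17], and the use of reproducing filters of small norm together with the commutativity of convolution [18].

Section II sets up the problem. Section III treats linear controllers. Section IV constructs and analyzes the compensated IRC, and Section V proves the lower bound. Section VI concludes the article.

*Notation:* Signals are indexed by $k\ge0$ and are extended by zero when filtered. We write $\|\cdot\|$ for the Euclidean norm, the induced matrix norm and the $\ell_2$ norm, and set $\|s\|_K^2=\sum_{k=0}^K\|s_k\|^2$. A power series $F(q)=\sum_{j\ge0}F_jq^j$ in the delay variable $q=z^{-1}$ acts by $(Fs)_k=\sum_jF_js_{k-j}$. With $\|F\|_\infty=\sup_{|q|<1}\|F(q)\|$, we have $\|Fs\|_K\le\|F\|_\infty\|s\|_K$. For a scalar series $\theta$, $\|\theta\|$ is the $\ell_2$ norm of its coefficients.

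## II. PRELIMINARIES

### A. Discrete-time NI systems and the IRC

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+\nu_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k,y_k\in\mathbb R^p$ and $\det(I-A)\ne0$. The arbitrary sequence $\nu$ represents sensor noise and disturbances referred to the output. Let $G(z)=C(zI-A)^{-1}B$. By [3], the plant is NI with storage function $\frac12x^TPx$, where $P=P^T>0$, if and only if
$$A^TPA\le P,\qquad B=(I-A)P^{-1}C^T.\tag{2}$$
In that case $G(1)=CP^{-1}C^T$. The discrete-time IRC of [4] can be written as
$$u_k=u_{k-1}+\Gamma(y_k+Du_{k-1}),\tag{3}$$
with $\Gamma>0$, $D<0$ and initial state $u_{-1}$.

**Definition 1.** Given $D<0$, a plant $(A,B,C,P)$ is *admissible* if it is minimal, $\det(I-A)\neq0$, (2) holds, and $G(1)<-D$. It is *lossless* if $A^TPA=P$.

**Lemma 1** ([4, Theorem 1]). *If $-2\Gamma^{-1}<D$, then the interconnection of (3) with any admissible plant is asymptotically stable.*

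Replacing $u$ by $(-D)^{1/2}u$ and $y$ by $(-D)^{-1/2}y$ preserves (2). We therefore take $D=-I$ from now on and put $\gamma=\lambda_{\max}(\Gamma)$. In the original units, $\gamma=\lambda_{\max}(-\Gamma D)$. We assume throughout that $\gamma\le1$.

### B. Energy coordinates

For any input sequence, define
$$e_k=y_k-u_{k-1},\qquad v_k=u_k-u_{k-1},\qquad\varepsilon_k=e_k-\Gamma^{-1}v_k.$$
The IRC law is $v_k=\Gamma e_k$, that is, $\varepsilon_k=0$. Let
$$U=\begin{bmatrix}P^{1/2}AP^{-1/2}&0\\0&I\end{bmatrix},\quad b=\begin{bmatrix}P^{-1/2}C^T\\(I-G(1))^{1/2}\end{bmatrix},\quad\xi_k=\begin{bmatrix}P^{1/2}x_k\\0\end{bmatrix}-bu_{k-1}.$$
Then $\|U\|\le1$ and $b^Tb=I$, and the map $(x_k,u_{k-1})\mapsto\xi_k$ is invertible. We call $\|\xi_k\|^2$ the *energy*. It is twice the Lyapunov function used in [4].

By (2), $x_{k+1}-P^{-1}C^Tu_k=A(x_k-P^{-1}C^Tu_k)$. Hence
$$\xi_{k+1}=U(\xi_k-bv_k),\qquad e_k=b^T\xi_k+\nu_k.\tag{4}$$

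**Lemma 2.** *Let $\nu=0$, and let $\Delta_k=\|\xi_k-bv_k\|^2-\|\xi_{k+1}\|^2\ge0$ be the energy dissipated by the plant in step $k$. For every input and every $K$,*
$$\|\xi_{K+1}\|^2+\sum_{k=0}^K\big[e_k^T\Gamma e_k+v_k^T(\Gamma^{-1}-I)v_k+\Delta_k\big]=\|\xi_0\|^2+\sum_{k=0}^K\varepsilon_k^T\Gamma\varepsilon_k.\tag{5}$$

*Proof:* We have $\|\xi_k-bv_k\|^2=\|\xi_k\|^2-2e_k^Tv_k+\|v_k\|^2$ and $\varepsilon_k^T\Gamma\varepsilon_k=e_k^T\Gamma e_k-2e_k^Tv_k+v_k^T\Gamma^{-1}v_k$. Eliminate $e_k^Tv_k$ and sum over $k$. ∎

Let $\mathcal J$ be the limit of the left-hand side of (5) as $K\to\infty$. For a lossless plant that is brought to rest, $\mathcal J$ is an ordinary quadratic cost in $e$ and $v$. By (5), the IRC minimizes $\mathcal J$ among all inputs, including those chosen with full knowledge of the plant and its state. The minimum is $\|\xi_0\|^2$.

Solving (4) gives
$$e=w-Hv,\qquad w_k=b^TU^k\xi_0+\nu_k,\qquad H(q)=b^T(I-qU)^{-1}b-I.\tag{6}$$
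Thus a delay-free IRC with gain $\Lambda$, under the same $\xi_0$ and $\nu$, produces the increments $v^\Lambda=(\Lambda^{-1}+H)^{-1}w$.

**Lemma 3.** *For $|q|<1$, we have $H(q)+H(q)^*\ge-I$. If $0<\Lambda\le\lambda I$ with $\lambda\le1$, then*
$$\|(\Lambda^{-1}+H)^{-1}\|_\infty\le\frac{2\lambda}{2-\lambda},\qquad\|v^\Lambda\|_K\le\sqrt{\frac{\lambda}{2-\lambda}}\,\|\xi_0\|+\frac{2\lambda}{2-\lambda}\|\nu\|_K.\tag{7}$$
*If $\gamma pd\le1/32$ for an integer $d\ge1$, then for every input,*
$$\|v\|_K\le\frac{\|\xi_0\|}{\sqrt{63pd}}+\frac{2}{63pd}\big(\|\nu\|_K+\|\varepsilon\|_K\big).\tag{8}$$

*Proof:* For $r\in\mathbb C^p$, put $s=(I-qU)^{-1}br$. Then
$$r^*(H+H^*+I)r=2\operatorname{Re}\big((br)^*s\big)-\|br\|^2=\|s\|^2-\|qUs\|^2\ge0.$$
The Hermitian part of $\Lambda^{-1}+H$ is therefore at least $(1/\lambda-1/2)I$. This gives the first bound in (7).

When $\nu=0$, Lemma 2 with gain $\Lambda$ gives $\sum_k(v_k^\Lambda)^T(2\Lambda^{-1}-I)v_k^\Lambda\le\|\xi_0\|^2$. The second bound follows by superposition.

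Finally, (6) implies $v=v^\Gamma-(\Gamma^{-1}+H)^{-1}\varepsilon$. Since $\gamma/(2-\gamma)\le1/(63pd)$, we obtain (8). ∎

### C. Latency and its price

**Definition 2.** A controller has *latency* $d\ge1$ if each $u_k$ is a deterministic function of $u_{-1}$ and $y_0,\dots,y_{k-d}$. Its *price* is the least $\rho\in[0,\infty]$ such that
$$\|\varepsilon\|^2\le\rho\|\xi_0\|^2$$
for all admissible plants with $p$ channels and all $(x_0,u_{-1})$, when $\nu=0$.

For $\Gamma=\gamma I$, identity (5) shows that $1+\gamma\rho$ is the worst-case ratio of the controller's cost to the optimal cost. A hardware delay that is fractional or variable, but at most $d$ samples, fits this definition if each computed input is withheld until the $d$-th sampling instant after its measurement.

## III. LINEAR CONTROLLERS WITH LATENCY

We first show that linear controllers need the step advance, even for a single mode. Fix $c\in\mathbb R^p$ with $0<\|c\|<1$. ZOH sampling of $cc^T\omega^2/(s^2+\omega^2)$ with period $T_s$ gives
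$$\chi_{k+1}=\zeta\chi_k+(1-\zeta)c^Tu_k,\qquad y_k=c\operatorname{Re}\chi_k,\tag{9}$$
where $\chi_k\in\mathbb C\cong\mathbb R^2$, $\zeta=\exp(\mathrm j\vartheta)$ and $\vartheta=\omega T_s$. For $\vartheta\notin\pi\mathbb Z$, this plant is admissible and lossless with $P=I$.

**Theorem 1.** *Apply a linear, possibly time-varying controller $u_k=\sum_{i=0}^{k-1}M_{k,i}y_i$, independent of $\vartheta$, to (9) with $\chi_0=1$ and $u_{-1}=0$.*

1. *For every $k$, $\int_0^{2\pi}\log|\chi_k|\,d\vartheta\ge0$. In particular, the mean of $|\chi_k|^2$ over $\vartheta$ is at least one.*
2. *The price of the controller is infinite.*
3. *If the controller is time-invariant and finite-dimensional, then the closed-loop spectral radius $\varrho(\vartheta)$ satisfies $\int_0^{2\pi}\log\varrho\,d\vartheta\ge0$. If such a controller stabilizes (9) at one frequency, it is therefore exponentially destabilizing on a nonempty open set of frequencies.*

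*Proof:* We claim that, for $k\ge1$, $\chi_k-\zeta^k$ is a trigonometric polynomial in $\vartheta$ of degree at most $k-1$. This holds for $k=1$ because $u_0=0$. If it holds up to $k$, then $y_i$ has degree at most $i$ for $i\le k$. Hence $u_k$ has degree at most $k-1$, and (9) gives the claim for $k+1$.

It follows that $\zeta^{-k}\chi_k$ is a polynomial in $\zeta^{-1}$ with constant term one. Jensen's formula and Parseval's identity give Part 1.

For $k\ge1$, $\varepsilon_k$ equals $c\cos k\vartheta$ plus terms of lower degree. The mean of $\|\varepsilon\|_K^2$ over $\vartheta$ is thus at least $K\|c\|^2/2$, while $\|\xi_0\|=1$. This proves Part 2.

For Part 3, let $\mathcal A(\vartheta)$ be the closed-loop matrix. Then $|\chi_k|\le\|\mathcal A^k\|$. The functions $k^{-1}\log\|\mathcal A^k\|$ are uniformly bounded above, have nonnegative integrals by Part 1, and converge pointwise to $\log\varrho$. The reverse Fatou lemma gives the inequality. The last statement follows from the continuity of $\varrho$. ∎

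## IV. LATENCY-COMPENSATED INTEGRAL RESONANT CONTROLLER

### A. The predictor

Fix a memory length $L$ with $d\le L\le\infty$. Let $\Theta_L$ be the space of real scalar filters $\theta(q)=\sum_{j=d}^L\theta_jq^j$ with $\|\theta\|<\infty$. The same scalar filter acts on all $p$ channels. Define
$$R_t=\min_{\theta\in\Theta_L,\ d\|\theta\|^2<1}\ \frac{\|e-\theta e\|_t^2}{1-d\|\theta\|^2},\tag{10}$$
and let $\theta^{(t)}$ be the minimizer. If $t<0$ or $\|e\|_t=0$, set $R_t=0$ and $\theta^{(t)}=0$. The prediction is
$$\widehat e_k=(\theta^{(k-d)}e)_k,\qquad\widehat y_k=u_{k-1}+\widehat e_k.\tag{11}$$
It uses no measurement later than $y_{k-d}$.

The denominator in (10) sets the regularization in proportion to the accumulated error. We show next that this makes the predictor competitive with every fixed filter of small norm, with no dependence on $L$ or on the horizon.

**Lemma 4.** *The filters $\theta^{(t)}$ are well defined. For every sequence $e$, every $K$, and every $\theta\in\Theta_L$ with $d\|\theta\|^2<1$,*
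$$\|e-\widehat e\|_K\le2\sqrt{R_K}\le\frac{2\|e-\theta e\|_K}{\sqrt{1-d\|\theta\|^2}}.$$

*Proof:* Suppose $\|e\|_t>0$. The numerator in (10) involves only finitely many coefficients of $\theta$, and it is at least the squared norm of the first nonzero sample of $e$. The ratio therefore tends to infinity at the boundary, the minimum is attained, and $R_t>0$. Clearly $R_t$ is nondecreasing in $t$.

Define
$$F_t(\theta)=\|e-\theta e\|_t^2+dR_t\|\theta\|^2,\qquad Q_t(\eta)=\|\eta e\|_t^2+dR_t\|\eta\|^2.$$
We have $F_t\ge R_t$ on all of $\Theta_L$. This follows from (10) when $d\|\theta\|^2<1$ and is immediate otherwise. Equality holds at $\theta^{(t)}$. Thus $\theta^{(t)}$ is the unique minimizer of the strictly convex quadratic $F_t$, and
$$F_t(\theta^{(t)}+\eta)=R_t+Q_t(\eta),\qquad\eta\in\Theta_L.$$
This identity also holds when $R_t=0$, since both sides vanish. For $s<t$, comparing $F_t(\theta^{(t)})$ with $F_s(\theta^{(t)})$ gives
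$$R_t-R_s\ge Q_s(\theta^{(t)}-\theta^{(s)})+\sum_{s<k\le t}\|(e-\theta^{(t)}e)_k\|^2.\tag{12}$$

Next, we claim that
$$\|(\eta e)_k\|^2\le Q_{k-d}(\eta)/d\qquad\text{for all }\eta\in\Theta_L.\tag{13}$$
Put $s=k-d$. If $R_s=0$, both sides vanish. Otherwise let $r=e-\theta^{(s)}e$, so that $\|r\|_s^2=R_s(1-d\|\theta^{(s)}\|^2)$. Scalar filters commute, and hence
$$\eta e=\theta^{(s)}(\eta e)+\eta r.$$
Both $\theta^{(s)}$ and $\eta$ involve only lags of at least $d$. Two applications of the Cauchy–Schwarz inequality give
$$\|(\eta e)_k\|\le\|\theta^{(s)}\|\,\|\eta e\|_s+\|\eta\|\,\|r\|_s\le\Big(\|\theta^{(s)}\|^2+\frac{\|r\|_s^2}{dR_s}\Big)^{1/2}Q_s(\eta)^{1/2}.$$
The expression in parentheses equals $1/d$, which proves (13).

Finally, write
$$e_k-\widehat e_k=(e-\theta^{(k)}e)_k+\big((\theta^{(k)}-\theta^{(k-d)})e\big)_k.$$
By (12) and (13), the squared norms of these two terms are at most $R_k-R_{k-1}$ and $(R_k-R_{k-d})/d$, respectively. Each bound sums over $k\le K$ to at most $R_K$. The triangle inequality and (10) complete the proof. ∎

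### B. Prediction of NI plants

We now show that every admissible plant has a good filter of small norm. The filter is built from an auxiliary delay-free IRC with gain $\beta I$, where
$$\beta=\frac1{5pd}.$$
We write $v^\beta$ for its increments. Neither this IRC nor the filter is used in the implementation.

We also use a theorem of Lachance, Saff and Varga [19], which solves a problem of Halász. For each integer $m\ge1$, there is a polynomial $\varphi$ of degree at most $m$ such that
$$\varphi(0)=1,\qquad\varphi(1)=0,\qquad\|\varphi\|_\infty\le\Big(\cos\frac{\pi}{2m+2}\Big)^{-m-1}\le\exp(2/m).\tag{14}$$
Averaging its coefficients with their conjugates makes $\varphi$ real.

**Lemma 5.** *Consider an admissible plant of order $n$, and suppose that*
$$L=\infty\quad\text{or}\quad L\ge163(n+p)^2d.\tag{15}$$
*There is a filter $\theta\in\Theta_L$ with $d\|\theta\|^2\le0.413$ such that, for every input and all $\xi_0$, $\nu$ and $K$,*
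$$\|e-\theta e\|_K\le1.285\,\beta^{-1}\big(\|v^\beta\|_K+\|v\|_K\big).$$

*Proof:* *Step 1: a matrix filter.* Let $S=(I+\beta H)^{-1}$. Then $S(0)=I$, and Lemma 3 gives $\|S\|_\infty\le(1-\beta/2)^{-1}$. It also gives
$$\|(I+\beta H)r\|^2\ge(1-\beta)\|r\|^2+\|\beta Hr\|^2,\qquad r\in\mathbb C^p.$$
Hence $\|I-S\|_\infty=\|\beta HS\|_\infty\le1$. By (6), $\beta Se=v^\beta-(I-S)v$, and so
$$\|Se\|_K\le\beta^{-1}\big(\|v^\beta\|_K+\|v\|_K\big).\tag{16}$$

*Step 2: a scalar filter.* The modulus of $\det S$ is the product of the singular values of $S$. The norm of the adjugate $\operatorname{adj}S$ is the product of the $p-1$ largest ones. Both are therefore bounded by
$$(1-\beta/2)^{-p}\le\Big(1-\frac1{10d}\Big)^{-1}\le1+\frac1{9d}.$$
We set $a=f\det S$, where $f=1$ if $L=\infty$.

For finite $L$, let $N=n+p$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of the contraction $A_\beta=U(I-\beta bb^T)$. The matrix determinant lemma gives
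$$\det S(q)=\frac{\det(I-qU)}{\det(I-qA_\beta)}.$$
Take $m=162Nd$ in (14), and let $f(q)=\prod_{i=1}^N\varphi(\lambda_iq)$. This is a real polynomial with $f(0)=1$, and it is divisible by $\prod_i(1-\lambda_iq)$. Thus $a$ is a polynomial of degree at most $Nm=162N^2d$. Moreover,
$$\|f\|_\infty\le\exp\Big(\frac1{81d}\Big)\le1+\frac1{80d}.$$

Put $\mu=1/(8d)$, and note that $(1+\frac1{9d})(1+\frac1{80d})\le1+\mu$. Since $ae=f\operatorname{adj}(S)\,Se$, in both cases we have
$$a(0)=1,\qquad\|a\|_\infty\le1+\mu,\qquad\|ae\|_K\le(1+\mu)\|Se\|_K.\tag{17}$$

*Step 3: removing the short lags.* The function $1+\mu-a$ has nonnegative real part on the disk and equals $\mu$ at zero. Carathéodory's coefficient inequality therefore gives $|a_j|\le2\mu$ for $j\ge1$. Parseval's identity gives $\|a-1\|^2\le2\mu+\mu^2$.

Let $g$ be the Taylor polynomial of $1/a$ of degree $d-1$. Then $g_0=1$ and $g_j=-\sum_{i=1}^ja_ig_{j-i}$ for $1\le j<d$. By induction, $\sum_j|g_j|\le(1+2\mu)^{d-1}$.

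Set $\theta=1-ga$. Its coefficients of index less than $d$ vanish, and the others agree with those of $-g(a-1)$. Hence
$$d\|\theta\|^2\le d(1+2\mu)^{2d-2}(2\mu+\mu^2)\le\tfrac14\exp(1/2)<0.413.$$
For finite $L$, the degree of $\theta$ is at most $162N^2d+d-1\le L$. Thus $\theta\in\Theta_L$.

Finally, $e-\theta e=gae$ and $(1+2\mu)^{d-1}(1+\mu)\le\exp(1/4)<1.285$. The result follows from (16) and (17). ∎

**Theorem 2.** *Consider an admissible plant and a memory length satisfying (15). For every input sequence and all $\xi_0$, $\nu$ and $K$, the predictor (11) satisfies*
$$\|y-\widehat y\|_K\le17pd\big(\|v^\beta\|_K+\|v\|_K\big).\tag{18}$$
*In particular,*
$$\|y-\widehat y\|_K\le6\sqrt{pd}\,\|\xi_0\|+4\|\nu\|_K+17pd\,\|v\|_K.\tag{19}$$

*Proof:* Since $y-\widehat y=e-\widehat e$, Lemmas 4 and 5 give (18) with the constant $2\cdot1.285\cdot5/\sqrt{0.587}<17$. By (7),
$$\|v^\beta\|_K\le\frac{\|\xi_0\|}{3\sqrt{pd}}+\frac{2\|\nu\|_K}{9pd}.\tag{20}$$
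Substituting (20) into (18) gives (19). ∎

These bounds hold along every trajectory. In particular, they hold when the input is computed from the predictions.

### C. The closed loop

We call
$$u_k=u_{k-1}+\Gamma(\widehat y_k-u_{k-1})\tag{21}$$
the *latency-compensated IRC*. It is (3) with the prediction (11) in place of the measurement, and it has latency $d$.

**Theorem 3.** *Suppose that $\gamma pd\le1/32$. Connect (21) to any admissible plant, with $L$ satisfying (15). Let $\xi^\circ$ be the trajectory under the delay-free IRC (3) with the same $\xi_0$ and $\nu$.*

1. *For every $K$, $\ \|\varepsilon\|_K\le17\sqrt{pd}\,\|\xi_0\|+10\|\nu\|_K$.*
2. *For every $K$, $\ \|\xi_{K+1}-\xi^\circ_{K+1}\|\le17\sqrt{\gamma pd}\,\|\xi_0\|+10\sqrt\gamma\,\|\nu\|_K$.*
3. *If $\nu\in\ell_2$, then $x,u\in\ell_2$. In particular, $x_k\to0$ and $u_k\to0$.*
4. *If $\nu=0$, then $\mathcal J\le(1+289\gamma pd)\|\xi_0\|^2$.*

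*Proof:* Under (21) we have $v=\Gamma\widehat e$, so $\varepsilon=y-\widehat y$. Substituting (8) and (20) into (18) gives
$$\Big(1-\frac{34}{63}\Big)\|\varepsilon\|_K\le17\Big[\Big(\frac13+\frac1{\sqrt{63}}\Big)\sqrt{pd}\,\|\xi_0\|+\Big(\frac29+\frac2{63}\Big)\|\nu\|_K\Big].$$
Part 1 follows because $17\cdot63/29<37$, $\ 37(1/3+1/\sqrt{63})<17$ and $37\cdot16/63<10$.

The difference $\xi-\xi^\circ$ solves (4) with zero initial state and zero disturbance, and its deviation from the IRC law is $\varepsilon$. Every term on the left of (5) is nonnegative. Hence
$$\|\xi_{K+1}-\xi_{K+1}^\circ\|^2\le\gamma\|\varepsilon\|_K^2,$$
which proves Part 2.

Let $\widehat A=U(I-b\Gamma b^T)$. Then
$$\xi_{k+1}=\widehat A\xi_k+Ub\Gamma(\varepsilon_k-\nu_k).$$
The matrix $\widehat A$ is Schur stable by Lemma 1, and $\varepsilon-\nu\in\ell_2$ by Part 1. This proves Part 3. Part 4 follows from Part 1 and (5). ∎

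The same predictor can be placed in front of other controllers.

**Corollary 1.** *Consider an admissible plant, a memory length satisfying (15), and a causal, possibly nonlinear controller. Suppose the delay-free loop satisfies $\|v\|_K\le c_0\|\xi_0\|+c_1\|\nu\|_K$ for all $\nu$ and $K$, where $17pd\,c_1<1$. Let $\nu=0$ and feed the controller with $\widehat y$ instead of $y$. The resulting controller has latency $d$. The trajectory is that of the delay-free loop under an output disturbance of $\ell_2$ norm at most*
$$\frac{6\sqrt{pd}+17pd\,c_0}{1-17pd\,c_1}\,\|\xi_0\|.$$

*Proof:* By induction, $\widehat y_k$ and $u_k$ depend only on $u_{-1}$ and $y_0,\dots,y_{k-d}$. The controller sees the output disturbance $\widehat y-y$. Substitute the assumed bound on $v$ into (19) and let $K\to\infty$. ∎

**Remark 1.** With $L=\infty$, the only plant information used by (21) is the DC gain bound. For finite $L$, problem (10) depends on the data only through the sums $\sum_{k\le t}e_{k-i}^Te_{k-j}$ with $0\le i,j\le L$, so the controller is finite-dimensional. The parameters $D=-3$ and $\Gamma=0.01$ used in [4] give $\gamma=0.03$, which satisfies the gain condition for $p=d=1$.

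**Remark 2.** For $L=\infty$, the proofs of Theorem 2 and of Parts 1, 2 and 4 of Theorem 3 use only (4), $\|U\|\le1$ and $b^Tb=I$. They hold unchanged when $\xi_k$ lies in a Hilbert space. They therefore cover ZOH samples, at any rate, of structures $\sum_{i\ge1}c_ic_i^T\omega_i^2/(s^2+\omega_i^2)$ with infinitely many undamped modes and $\sum_ic_ic_i^T<I$.

## V. THE OPTIMAL PRICE OF LATENCY

We now show that the product $pd$ cannot be improved. We construct a plant in which a pulse passes the $p$ sensors in turn. It appears at each sensor with an unknown sign and has passed before the controller can respond. A controller could try to learn the signs in advance by probing. To prevent this, we add initial vibrations that cancel the responses to its probes.

**Theorem 4.** *Suppose that $\gamma pd\le1/32$. For every controller with latency $d$, there are a lossless admissible plant and a state $x_0\neq0$ such that, with $u_{-1}=0$ and $\nu=0$,*
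$$\|\varepsilon\|^2>\frac{pd}{25}\|\xi_0\|^2.$$
*The plant can be chosen to be the ZOH sample of a continuous-time NI system. Consequently, the infimum $\rho^*$ of the price over all controllers with latency $d$ satisfies*
$$\frac{pd}{25}\le\rho^*\le289\,pd.\tag{22}$$

*Proof:* The upper bound in (22) is Theorem 3 with $L=\infty$. We prove the first statement.

*Step 1: the plants.* Let $m=\lceil d/2\rceil$, so that $2m-1\le d$. Put $t_i=im$ for $1\le i\le p$, and $K=pm$. Index the coordinates of $\mathbb R^{2K}$ by $-K,\dots,K-1$.

Define an orthogonal matrix $Z$ by $(Zs)(t)=s(t+1)$ for $t<K-1$ and $(Zs)(K-1)=-s(-K)$. Since $Z^{2K}=-I$, neither $1$ nor $-1$ is an eigenvalue. Let $\psi_t$ be $m^{-1/2}$ times the indicator of $\{t,\dots,t+m-1\}$. For all indices used below,
$$Z^T\psi_t=\psi_{t+1},\qquad\langle\psi_s,\psi_t\rangle=\kappa(s-t),\qquad\kappa(l)=\max\{0,1-|l|/m\}.$$

For $\sigma\in\{-1,1\}^p$, let the state be $x=(x^0,\dots,x^p)$ with $x^i\in\mathbb R^{2K}$, and define
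$$A=\operatorname{diag}(Z,\dots,Z),\qquad(Cx)_i=\tfrac12\langle\psi_{-t_i},\sigma_ix^0+x^i\rangle,\qquad B=(I-A)C^T.$$
Then (2) holds with $P=I$, and $G(1)=CC^T=I/2$.

Superscripts on signals will denote channels. In (6), we have $w_k=CA^kx_0$ and $H_r=CA^rC^T+I/2$ for $r\ge1$. For $0\le l<k\le K$, the $(i,j)$ entry of $CA^{k-l}C^T$ is $\frac12\kappa(k-l)$ if $i=j$. Otherwise it is $\frac14\sigma_i\sigma_j\langle\psi_{k-t_i},\psi_{l-t_j}\rangle$, which vanishes for $j>i$. Hence, for $k\le K$,
$$e_k^i=\frac12\Big\langle\psi_{k-t_i},\ \sigma_ix_0^0+x_0^i-\frac{\sigma_i}2\sum_{j<i}\sigma_j\sum_{0\le l<k}v_l^j\psi_{l-t_j}\Big\rangle-h_k^i,\tag{23}$$
where $h_k^i=\frac12\sum_{l<k}(1+\kappa(k-l))v_l^i$ depends only on earlier inputs.

*Step 2: the initial states.* For each $\sigma$, run the controller up to time $K$ against the auxiliary recursion
$$e_k^i=\frac{\sigma_i}2\Big\langle\psi_{k-t_i},\ \psi_0-\frac12\sum_{j<i}\sigma_j\sum_{t_j+m\le l<k}v_l^j\psi_{l-t_j}\Big\rangle-h_k^i,\tag{24}$$
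with $y_k=e_k+u_{k-1}$. Using the resulting inputs, define
$$W_j=\sum_{0\le l<t_j+m}v_l^j\psi_{l-t_j}\quad(j<p),\qquad x_0^0=\psi_0,\qquad x_0^i=\frac{\sigma_i}2\sum_{j<i}\sigma_jW_j.$$
If $j<i$ and $l\ge k$, then $\langle\psi_{k-t_i},\psi_{l-t_j}\rangle=0$. With this initial state and these inputs, (23) therefore reduces to (24). The controller is deterministic, so induction on $k$ shows that the true closed loop reproduces the auxiliary trajectory up to time $K$.

*Step 3: the signs cannot be anticipated.* Let $\sigma$ be uniformly distributed. In (24), the second argument of the inner product is supported on nonnegative coordinates and agrees with $\psi_0$ on all coordinates below $m$. The inner product thus equals $\kappa(k-t_i)$ for $k\le t_i$, and it vanishes for $k\le t_i-m$.

By induction on $k$, the whole vector $y_k$ depends only on $\sigma_1,\dots,\sigma_{i-1}$ when $k\le t_i-m$. Since $d\ge2m-1$, the same is true of $v_k$ when $k<t_i+m$. In particular, $W_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$.

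For $t_i-m<k\le t_i$, it follows that $\varepsilon_k^i$ is the sum of $\frac12\sigma_i\kappa(k-t_i)$ and a function of $\sigma_1,\dots,\sigma_{i-1}$. Therefore
$$\mathbb E\|\varepsilon\|_K^2\ge\frac p4\sum_{l=1}^m\Big(\frac lm\Big)^2\ge\frac{pm}{12}\ge\frac{pd}{24}.\tag{25}$$

*Step 4: the initial energy.* For $j<j'$, the sign $\sigma_{j'}$ is independent of $\sigma_j\langle W_j,W_{j'}\rangle$. The cross terms in $\mathbb E\|x_0^i\|^2$ therefore vanish. Young's convolution inequality gives $\|W_j\|^2\le m\|v^j\|_K^2$. Hence
$$\mathbb E\|x_0\|^2\le1+\frac{pm}4\,\mathbb E\|v\|_K^2.\tag{26}$$

Suppose that $\|\varepsilon\|_K^2\le\frac{pd}{25}\|x_0\|^2$ for every $\sigma$. Here $\|\xi_0\|=\|x_0\|$, and Lemma 3 does not use minimality. Thus (8) gives $\|v\|_K^2\le\|x_0\|^2/(40pd)$. Then (26) yields $\mathbb E\|x_0\|^2\le160/159$, and so
$$\mathbb E\|\varepsilon\|_K^2\le\frac{160}{159}\cdot\frac{pd}{25}<\frac{pd}{24}.$$
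This contradicts (25). The required strict inequality therefore holds for some $\sigma$.

*Step 5: minimality and sampling.* Since $A$ is orthogonal, the span of the columns of all $A^kC^T$ is invariant under both $A$ and $A^T$. It is the orthogonal complement of the unobservable subspace. It is also the reachable subspace, because $I-A$ is invertible.

Restrict the plant to this subspace and project $x_0$ onto it. This gives a lossless admissible plant with the same input and output signals and no larger initial energy. The projected state is nonzero because $(CA^{t_1}x_0)_1=\sigma_1/2$.

The restricted $A$ is orthogonal and has no eigenvalue $\pm1$. Hence $A=\exp(T_s\Omega)$ for a real skew-symmetric $\Omega$, and the plant is the ZOH sample of
$$\dot x=\Omega(x-C^Tu),\qquad y=Cx.$$
This system is NI, since $\frac{d}{dt}\frac12\|x\|^2=u^T\dot y$. ∎

**Remark 3.** For $p=1$, the optimal price has order $d$ for every $\gamma\in(0,1]$, and knowing the plant improves it by at most a constant factor.

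For the lower bound, start (9) from $\chi_0=\pm1$. The first $d$ inputs are the same in both cases, so one of the two gives $\|\varepsilon\|^2\ge c^2\sum_{k<d}\cos^2k\vartheta$. This tends to $d$ as $c\to1$ and $\vartheta\to0$, even if the controller depends on the plant.

For the upper bound when $\gamma>\gamma'=1/(32d)$, run (21) with gain $\gamma'$ and $L=\infty$. Theorem 3 and (8) give
$$\|e-v/\gamma\|\le\|e-v/\gamma'\|+\|v\|/\gamma'\le39\sqrt d\,\|\xi_0\|.$$

## VI. CONCLUSION

The step advance is essential to the model-free guarantee of the discrete-time IRC only among linear controllers. When $\gamma pd\le1/32$, a least-squares predictor restores that guarantee under a known latency of $d$ samples, with bounds that are uniform over all admissible linear NI plants. For scalar normalized gains in this range, the best worst-case cost ratio of a deterministic controller is $1+\Theta(\gamma pd)$.

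The constants have not been optimized, and we do not claim that the memory bound (15) or the trajectory bound in Theorem 3 is sharp. Nonlinear plants, delays that the controller cannot time, and a hardware implementation of (10) are not addressed here.
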